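# Multiscale Inference for Time Trends When the Errors Have Unknown Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale test of Khismatullina and Vogt locates increases and decreases of a time trend with simultaneous confidence. Its theory requires stationary errors with rapidly decaying dependence and a positive, finite long-run variance. We remove this requirement. The errors may have short, long or negative memory, or a unit root, and they may be driven by a nonlinear process with $q>2$ moments and arbitrarily slow polynomial decay of dependence. After standardizing each scale separately, we prove that Gaussian critical values give asymptotically exact level. For errors of unknown fractional order $d\in(-1/2,3/2)$, we obtain a fully data-driven test. Our condition on the smallest bandwidth does not depend on the memory and is weaker than the original one. Over the class of models considered, it is necessary as well as sufficient.

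## 1 Introduction

A time series that drifts upwards for a while need not have an increasing trend, because persistent noise produces the same picture. How much drift can be attributed to noise depends on the memory of the noise. For climate records and economic series, it is often disputed whether this memory is short, long, or that of a random walk. Confidence statements about the trend should not hinge on settling that dispute first.

We study the model
$$Y_{t,T}=m(t/T)+\varepsilon_t,\qquad 1\le t\le T, \tag{1.1}$$
with an unknown, continuously differentiable trend $m$. Khismatullina and Vogt (2020), henceforth KV, test whether $m$ is constant on $[u-h,u+h]$, simultaneously for many locations $u$ and bandwidths $h\ge h_{\min}$. Their main result, Theorem 3.1, states that the quantiles of a Gaussian statistic are asymptotically exact critical values. It assumes stationary errors with $q>4$ moments and $Th_{\min}\gg T^{2/q}\log T$. It also assumes that the tail sums of the physical dependence measure decay like $t^{-a}$, with an exponent $a>1$ that grows like $q/4$.

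We improve this theorem in three respects.

(a) The errors are obtained by linearly filtering a weakly dependent process. Only the modulus of the transfer function is restricted, and only by two power bounds. The long-run variance may be zero, infinite or undefined, and the errors need not be stationary.

(b) If the spectrum behaves like $|\omega|^{-2d}$ at the origin, one data-driven test has asymptotically exact level for every $d\in(-1/2,3/2)$.

(c) For the underlying process, any $q>2$ and $a>0$ are allowed. Whatever the filter, it suffices that
$$Th_{\min}\gtrsim T^{2/q}/\log T\qquad\text{and}\qquad Th_{\min}\gg T^{1/(1+aq)}.$$
Neither requirement can be weakened for the class as a whole.

The additive scale correction used here is due to Dümbgen and Spokoiny (2001). For dependent data, multiscale procedures have also been analysed by Dette, Eckle and Vetter (2020) and by Köhne and Mies (2025). The latter use a multiplicative correction and need no lower bound on the bandwidth, but they assume sub-Gaussian errors. Both papers require short memory, as do the Gaussian approximations for maxima of Zhang and Wu (2017) and Jirak, Peer and Wu (2026).

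Beyond short memory, Csörgő and Mielniczuk (1995) derive a Gumbel limit at a single bandwidth for Gaussian errors. Robinson (1997) develops pointwise inference for stationary errors of unknown memory. We are not aware of an earlier multiscale level guarantee of the kind in (a) and (b).

In the short-memory case, KV's proof can be combined with the recent strong approximation of Li and Wu (2026). This gives the condition $Th_{\min}\gg T^{2/q}\log T$ if $a>1/2-1/q$. For smaller $a$, it requires a power of $T$ above $1-2a$. With $q=10$ and $a=1/5$, that exponent is $3/5$, whereas (c) gives $1/3$. Both rates in (c) have precursors. The window length $T^{2/q}/\log T$ occurs in laws for increments of partial sums (Lai, 1974; Li and Wu, 2026, Remark 2.9). The power $1+aq$ is implicit in the Nagaev inequality of Wu and Wu (2016), and it appears in a lower bound for strong approximation (Li and Wu, 2026, Remark 2.6).

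Section 2 describes the model, Section 3 the test and its theory, and Section 4 the estimation of the spectrum. The paper is theoretical, and all proofs are in the Supplement.

## 2 The model

The test depends on the errors only through their increments. We assume that
$$\varepsilon_t-\varepsilon_{t-1}=\sum_{j\in\mathbb Z}c_j\zeta_{t-j}, \tag{2.1}$$
where the $c_j$ are real and square-summable, and $\varepsilon_0$ is arbitrary. The filter $(c_j)$ may depend on $T$. The process $\{\zeta_t\}$ does not, and it satisfies the following conditions.

**(C1)** $\zeta_t=G(\ldots,\eta_{t-1},\eta_t,\eta_{t+1},\ldots)$ with $G$ measurable and $\eta_t$ i.i.d. Moreover, $\mathbb E\zeta_t=0$ and $\|\zeta_t\|_q<\infty$ for some $q>2$.

For a function $F$ of the innovations, let $F^{(s)}$ be obtained by replacing $\eta_s$ with an independent copy $\eta_s'$, and put $D_sF=F-F^{(s)}$. The physical dependence measure of Wu (2005) is $\theta_j=\|D_0\zeta_j\|_q$.

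**(C2)** $\Theta_t:=\sum_{|j|\ge t}\theta_j=O(t^{-a})$ for some $a>0$, and $\sum_j\operatorname{Cov}(\zeta_0,\zeta_j)=1$.

Any positive long-run variance of $\{\zeta_t\}$ can be normalized to one by rescaling the filter. Define
$$A(\omega)=\frac{\sum_jc_je^{-ij\omega}}{1-e^{-i\omega}},\qquad f(\omega)=|A(\omega)|^2 .$$
We call the even function $f$ the *long-run spectrum*. It takes over the role of the long-run variance.

**(C3)** $f$ is positive and finite on $(0,\pi]$. There are $\delta\in(0,1)$ and $C_f<\infty$, independent of $T$, such that
$$C_f^{-1}\Big(\frac{\omega'}{\omega}\Big)^{-3+\delta}\le\frac{f(\omega')}{f(\omega)}\le C_f\Big(\frac{\omega'}{\omega}\Big)^{1-\delta}\qquad\text{for }0<\omega\le\omega'\le\pi .$$

We require neither continuity of $f$ nor any condition on the phase of $A$. Here are some examples.

- KV's errors are $\varepsilon_t=\sigma\zeta_t$, for which $f\equiv\sigma^2$.
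- Fractional integration of order $d\in(-1/2,3/2)$ gives $f(\omega)=\sigma^2|1-e^{-i\omega}|^{-2d}$. This includes ARFIMA errors and, for $d=1$, unit root errors.
- The recursion $\varepsilon_t=\rho_T\varepsilon_{t-1}+\zeta_t$, taken stationary if $\rho_T<1$, satisfies (C3) for every sequence $\rho_T\in[0,1]$.

## 3 The multiscale test

Let $H_0(u,h)$ state that $m$ is constant on $[u-h,u+h]\cap[0,1]$. Let $H_0$ be the intersection of these hypotheses over a grid $\mathcal G_T$.

### 3.1 Construction of the multiscale statistic

We keep KV's local linear weights. With $x_t=(t/T-u)/h$ and $S_k=(Th)^{-1}\sum_{t=1}^TK(x_t)x_t^k$, they are
$$w_t(u,h)=\frac{\Lambda_t}{(\sum_{r=1}^T\Lambda_r^2)^{1/2}},\qquad \Lambda_t=K(x_t)(S_0x_t-S_1),$$
for $1\le t\le T$, and zero otherwise. They sum to zero.

**(C4)** $K$ is a symmetric, Lipschitz continuous probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

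Put $\widehat\psi_T(u,h)=\sum_tw_t(u,h)Y_{t,T}$. For a sequence $x$, write $\tilde x(\omega)=\sum_tx_te^{it\omega}$. For an even function $g\ge0$, let
$$v_g^2(u,h)=\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde w_{u,h}(\omega)|^2g(\omega)\,d\omega .$$
Given an estimator $\widehat f$ with $0<v_{\widehat f}<\infty$, the test statistic is
$$\widehat\Psi_T=\max_{(u,h)\in\mathcal G_T}\Big\{\frac{|\widehat\psi_T(u,h)|}{v_{\widehat f}(u,h)}-\lambda(h)\Big\},\qquad\lambda(h)=\sqrt{2\log\{1/(2h)\}} .$$
Under fractional integration $v_f(u,h)\asymp(Th)^d$, so no single constant can standardize all scales unless $d=0$. We measure the accuracy of $\widehat f$ by
$$\Delta_T^2=\max_{(u,h)\in\mathcal G_T}\frac{1}{2\pi v_f^2(u,h)}\int_{-\pi}^{\pi}|\tilde w_{u,h}|^2\big(\widehat f^{1/2}-f^{1/2}\big)^2d\omega .$$
The grid is subject to two conditions.

**(C5)** $\mathcal G_T$ is a nonempty subset of $\{(t/T,h):1\le t\le T,\ h_{\min}\le h\le1/2\}$ whose cardinality is bounded by a power of $T$.

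**(C6)** With $n=Th_{\min}$, (i) $\liminf_T n\log T/T^{2/q}>0$, and (ii) $n^{1+aq}/T\to\infty$.

Part (i) is the binding one if $a>1/2-1/q$. Otherwise part (ii) is.

### 3.2 The test procedure

Let $\phi^g(u,h)$ be a centred Gaussian field with
$$\operatorname{Cov}\big(\phi^g(u,h),\phi^g(u',h')\big)=\frac{\int_{-\pi}^{\pi}\tilde w_{u,h}\,\overline{\tilde w_{u',h'}}\,g\,d\omega}{2\pi\,v_g(u,h)\,v_g(u',h')},$$
and put $\Phi_T^g=\max_{\mathcal G_T}\{|\phi^g(u,h)|-\lambda(h)\}$. Let $\widehat q_T(\alpha)$ be the $(1-\alpha)$-quantile of $\Phi_T^g$, evaluated at $g=\widehat f$. It can be simulated. We reject $H_0(u,h)$ if the corresponding term of $\widehat\Psi_T$ exceeds $\widehat q_T(\alpha)$, and we reject $H_0$ if $\widehat\Psi_T>\widehat q_T(\alpha)$.

For a constant estimator $\widehat f\equiv\widehat\sigma^2$, this is exactly KV's test. If also $f\equiv\sigma^2$, then $\Delta_T=|\widehat\sigma/\sigma-1|$.

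### 3.3 Theoretical properties of the test

Let $\widehat\Phi_T$ be defined like $\widehat\Psi_T$, with $\sum_tw_t(u,h)\varepsilon_t$ in place of $\widehat\psi_T(u,h)$.

**Theorem 3.1.** *Assume (C1)–(C6) and $\Delta_T=o_p(1/\log T)$. Then*
$$\sup_{x\in\mathbb R}\big|\mathbb P(\widehat\Phi_T\le x)-\mathbb P(\Phi^f_T\le x)\big|=o(1),$$
*and for every $\alpha\in(0,1)$,*
$$\mathbb P\big(\widehat\Phi_T\le\widehat q_T(\alpha)\big)=1-\alpha+o(1).$$

KV's Theorem 3.1 is the case $\varepsilon_t=\sigma\zeta_t$ with constant $\widehat f$, under stronger conditions on $q$, $a$ and $h_{\min}$.

KV's proof couples partial sums with a Brownian motion and then sums by parts. After filtering, however, the weights have unbounded support, and (C3) does not control their total variation. We therefore argue in four steps.

1. A Fourier expansion bounds all statistics of similar location and scale by a single sum with weights in a Hilbert space.
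2. We split $\zeta_t$ into a bounded, finitely dependent part and a remainder. The first part is coupled with Gaussian noise.
3. We bound the remainder by a stopping argument on a tree adapted to the filtered weights. An entropy inequality gains the factor $\sqrt{\log T}$ that is needed to reach (C6)(ii).
4. The remainder may still be large on a few windows. We show that these windows do not attain the maximum.

As in KV, Gaussian anti-concentration then turns the coupling into a statement about quantiles.

The next result shows that (C6) cannot be weakened.

**Theorem 3.2.** *Fix $q>2$, $a>0$ and a kernel satisfying (C4). Suppose that $Th_{\min}\to\infty$ but (C6) fails. For any $\alpha,p_0\in(0,1)$, there are errors satisfying (C1)–(C3) with $f\equiv1$, and grids satisfying (C5), such that even for $\widehat f=f$,*
$$\liminf_{T\to\infty}\mathbb P\big(\widehat\Phi_T\le\widehat q_T(\alpha)\big)\le p_0 .$$

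This is a statement about the whole class. Particular processes or grids may permit smaller bandwidths.

Theorem 3.1 extends KV's guarantees on size, localization and power to the larger model.

**Proposition 3.1.** *Under the conditions of Theorem 3.1, the following statements hold.*

*(i) Under $H_0$, the rejection probability tends to $\alpha$.*

*(ii) With probability at least $1-\alpha+o(1)$, every rejected $H_0(u,h)$ is false, and every rejected window contained in $[0,1]$ has a point where $m'$ has the sign of $\widehat\psi_T(u,h)$.*

*(iii) Let $m=m_T$ satisfy $|m_T'|\ge c_T\{f(1/(Th))\log T/(Th^3)\}^{1/2}$ on a window $[u-h,u+h]\subseteq[0,1]$ with $(u,h)\in\mathcal G_T$, where $c_T\to\infty$. Then $H_0(u,h)$ is rejected with probability tending to one.*

## 4 Estimation of the long-run spectrum

Low frequencies of the errors are confounded with the trend, so estimating $f$ there requires some structure. We use the standard semiparametric model.

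**(C7)** $f$ does not depend on $T$, and $f(\omega)=\sigma^2\omega^{-2d}\{1+O(\omega^{\upsilon})\}$ as $\omega\downarrow0$, for unknown $\sigma>0$, $d\in(-1/2,3/2)$ and $\upsilon>0$.

In the spirit of Istas and Lang (1997), we compare quadratic variations at two scales. Let $n_1=\lceil T^{1/3}\rceil$, $n_2=2n_1$, $k_i=\lfloor T/(3n_i)\rfloor-1$ and
$$V_i=\frac1{k_i}\sum_{j=1}^{k_i}\widehat\psi_T\Big(\frac{3jn_i}{T},\frac{n_i}{T}\Big)^2 .$$
Let $\mathcal K(x)=\int yK(y)e^{ixy}dy\big/\{\int y^2K^2(y)dy\}^{1/2}$ and $J(d)=(2\pi)^{-1}\int_{\mathbb R}|\mathcal K(x)|^2|x|^{-2d}dx$. Define
$$\widehat d=\tfrac12\log_2(V_2/V_1),\qquad\widehat\sigma^2=\frac{V_1}{n_1^{2\widehat d}J(\widehat d)},\qquad\widehat f(\omega)=\widehat\sigma^2|\omega|^{-2\widehat d},$$
where $\widehat d$ is truncated to $[-1/2+1/T,\,3/2-1/T]$. If $V_1V_2=0$, put $\widehat f\equiv1$.

**Proposition 4.1.** *Assume (C1)–(C7), and let $m$ have Lipschitz constant $O(T^{1/4})$. Then $\Delta_T=O_p(T^{-c})$ for some $c>0$. Hence Theorem 3.1 and Proposition 3.1 hold with this estimator.*

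No preliminary decision between short memory, long memory and a unit root is needed. For spectra outside (C7), such as local-to-unity autoregressions, Theorem 3.1 applies when $f$ is known or can be estimated accurately enough. We do not construct an estimator for that case.

## References

Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev inequalities in disguise. *Indiana Univ. Math. J.* 44.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Csörgő, S. and Mielniczuk, J. (1995). Nonparametric regression under long-range dependent normal errors. *Ann. Statist.* 23.

Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. *Scand. J. Stat.* 47.

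Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Khismatullina, M. and Vogt, M. (2020). Multiscale inference and long-run variance estimation in non-parametric regression with time series errors. *J. R. Stat. Soc. B* 82, 5–37. We follow the March 2019 version, arXiv:1903.01253.

Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

Lai, T. L. (1974). Limit theorems for delayed sums. *Ann. Probab.* 2.

Li, X. and Wu, W. B. (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. arXiv:2612.25775.

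Liu, W. and Lin, Z. (2009). Strong approximation for a class of stationary processes. *Stochastic Process. Appl.* 119.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Robinson, P. M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Ann. Statist.* 25.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* 10.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45.

---

# Supplement

## S.1 Proofs of the results from Section 3

Throughout, $T$ is large, and $c,C$ are positive constants that do not depend on $T$, $u$ or $h$. We put
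$$\ell=\sqrt{\log T},\qquad\nu=1/2-1/q,\qquad\nu_0=\min\{1/q,1/3\}.$$
Hilbert space norms are written $|\cdot|$, sequence norms $|\cdot|_p$, and $L^p$ norms $\|\cdot\|_p$. "With high probability" means with probability tending to one. By (C6)(i), all grid points satisfy $Th\ge T^{\nu_0}$.

Besides the inequalities of Burkholder and Rosenthal, we use three known results.

**(F1)** If $U_i$ are independent centred vectors in a separable Hilbert space with $|U_i|\le b$ and $\sum\mathbb E|U_i|^2\le V$, then $\mathbb P(|\sum U_i|>x)\le2\exp\{-x^2/(2V+2bx)\}$ (Pinelis, 1994).

**(F2)** If $U_i$ are centred and $k$-dependent with $\operatorname{Var}(\sum U_i)=1$, then the Kolmogorov distance between $\sum U_i$ and $N(0,1)$ is at most $C(k+1)^2\sum\mathbb E|U_i|^3$ (Chen and Shao, 2004).

**(F3)** If $U_1,\ldots,U_p$, $p\ge2$, are jointly Gaussian with unit variances and arbitrary means, then $\sup_x\mathbb P(|\max_jU_j-x|\le y)\le Cy\sqrt{\log p}$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017, Lemma A.1).

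### Auxiliary results on the filtered weights

For a finitely supported sequence $x$ with sum zero, define $\mathcal Ax\in\ell^2(\mathbb Z)$ as the sequence with Fourier transform $A\tilde x$. By (2.1), $\sum_tx_t\varepsilon_t=\sum_s(\mathcal Ax)_s\zeta_s$. Such series converge in $L^q$ by (S.4) below. Put
$$b(u,h)=\mathcal Aw(u,h)/v_f(u,h),$$
so that $|b(u,h)|_2=1$.

For $N$ a power of two and $0\le j\le T/N$, the *cell* $(N,j)$ consists of the points $(u,h)$ with $N/2<Th\le N$ and $jN\le Tu<(j+1)N$. We call $N$ its *scale*. A cell is *inner* if $[(j-2)N,(j+3)N]\subseteq[1,T]$. At each scale, at most seven cells are not inner.

**Lemma S.1.** *Assume (C3) and (C4). For all sufficiently large scales $N$, the following holds.*

*(i) At every point of scale $N$, we have $v_f^2(u,h)\asymp f(1/N)$ and*
$$|\tilde b(\omega)|^2\le CN\min\{(N|\omega|)^{-1+\delta},(N|\omega|)^{-1-\delta}\},\qquad|\omega|\le\pi. \tag{S.1}$$

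*(ii) Each nonempty cell has vectors $B_s$, $s\in\mathbb Z$, in a separable Hilbert space with $\sum_s|B_s|^2=1$, such that $b_s(u,h)=\langle B_s,y(u,h)\rangle$ with $|y(u,h)|\le C$ for all points of the cell. For inner cells, $\max_s|B_s|^2\le C/N$.*

*(iii) If $k$ points of scale $N$ have weights $w^1,\ldots,w^k$ with disjoint supports, then $\sum_{j}\langle b^i,b^j\rangle^2\le Ck^{1-2\delta/5}$ for every $i$.*

**Proof.** At least one half of $[u-h,u+h]$ lies in $[0,1]$. Moreover, $|S_1|\le S_0$ and $\inf_{|z|\le1}\int_0^1K^2(x)(x-z)^2dx>0$. Riemann approximation thus gives $S_0\asymp1$ and $\sum\Lambda_t^2\asymp N$. Hence, in the cell $(N,j)$,
$$w_t=N^{-1/2}g(t/N-j)\,1\{1\le t\le T\}, \tag{S.2}$$
where $g=g_{u,h}$ vanishes outside $[-1,2]$ and has Lipschitz constant at most $C$. Write $x=N|\omega|$. By (C3),
$$f(\omega)\le C_ff(1/N)\max\{x^{-3+\delta},x^{1-\delta}\}. \tag{S.3}$$

(i) The identity $\sum w_t=0$ and summation by parts give $|\tilde w(\omega)|\le C\sqrt N\min\{x,1/x\}$. Together with (S.3), this yields $v_f^2\le Cf(1/N)$. It also shows that half of the mass of $|\tilde w|^2$ lies in a band $1/R_0\le x\le R_0$ with $R_0$ constant. On this band $f\asymp f(1/N)$, so $v_f^2\ge cf(1/N)$. Now (S.1) follows from $|\tilde b|^2=|\tilde w|^2f/v_f^2$.

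(ii) Expand $g(z)=\sum_{k\in\mathbb Z}g_ke^{i\pi kz/4}$ on $[-4,4]$. As $g$ is Lipschitz, $\sum(1+|k|)^2|g_k|^2\le C$. Fix a smooth function $\chi$ with $1_{[-1,2]}\le\chi\le1_{[-2,3]}$. Put $\chi_t=\chi(t/N-j)1\{1\le t\le T\}$, $\omega_k=\pi k/(4N)$ and
$$e_{k,t}=N^{-1/2}\chi_t\big(e^{i\omega_k(t-jN)}-\bar e_k\big),$$
where the constant $\bar e_k$ makes $\sum_te_{k,t}=0$. It is a weighted mean, so $|\bar e_k|\le1$. From $\sum w_t=0$ we get $\sum g_k\bar e_k=0$, and hence $w=\sum_kg_ke_k$.

Let $x_k$ be $N$ times the distance from $\omega+\omega_k$ to $2\pi\mathbb Z$. Then $x\le x_k+|k|$. Using the zero sum and summing by parts $p$ times, we obtain
$$|\tilde e_k(\omega)|\le C\sqrt N\min\big\{x,\ (1+x_k)^{-p}+(1+x)^{-p}\big\},$$
with $p=1$ for all cells and $p=2$ for inner cells. We integrate against (S.3), using the first bound for $x\le1$ and the second for $x>1$. This gives
$$|\mathcal Ae_k|_2^2=\frac1{2\pi}\int|\tilde e_k|^2f\le Cf(1/N)(1+|k|)^{1-\delta}.$$
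For inner cells, it also gives
$$|\mathcal Ae_k|_\infty^2\le\Big(\frac1{2\pi}\int|\tilde e_k|f^{1/2}\Big)^2\le CN^{-1}f(1/N)(1+|k|)^{1-\delta}.$$

Define $B_s=f(1/N)^{-1/2}\big((\mathcal Ae_k)_s/(1+|k|)\big)_{k\in\mathbb Z}$. Since $\sum_k(1+|k|)^{-1-\delta}<\infty$, we have $\sum_s|B_s|^2\le C$, and $|B_s|^2\le C/N$ for inner cells. The representation of $b_s$ follows from $w=\sum g_ke_k$ and (i). As $|b|_2=1$, it implies $\sum_s|B_s|^2\ge c$, so we may normalize this sum to one.

(iii) Let $E=\{\omega:1/R\le x\le R\}$ with $R\ge1$. By (S.1), frequencies outside $E$ contribute $O(R^{-\delta})$ to $\langle b^i,b^j\rangle$. Those in $E$ contribute $(2\pi v_f)^{-1}\int\tilde w^j\,A\,\overline{\tilde b^i}\,1_E$, with $v_f$ evaluated at the $j$th point. The $w^j$ are orthonormal, and $f\le CR^3f(1/N)$ on $E$. Bessel's inequality therefore gives
$$\sum_j\langle b^i,b^j\rangle^2\le C(R^3+kR^{-2\delta}).$$
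Take $R=k^{1/5}$. ∎

### Auxiliary results on Gaussian coupling

We first record a standard moment bound; compare Wu (2005) and Liu and Lin (2009). Let $U_t\in L^p$, $p\ge2$, be a centred process of the form in (C1). Put $U_t^{[k]}=\mathbb E[U_t\mid\eta_{t-k},\ldots,\eta_{t+k}]$ and $U_t^{[-1]}=0$. For any Hilbert space weights $B_s$,
$$\Big\|\sum_sB_s(U_s-U_s^{[k]})\Big\|_p\le C_p|B|_2\sum_{|j|>k}\|D_0U_j\|_p. \tag{S.4}$$
To see this, reveal $\eta_s,\eta_{s+1},\eta_{s-1},\eta_{s+2},\ldots$ in turn. Let $U_{s,j}$ be the change in the conditional mean of $U_s$ when $\eta_{s+j}$ is revealed. For fixed $j$, these variables are martingale differences in $s$, in forward or reversed time, and $\|U_{s,j}\|_p\le\|D_0U_{-j}\|_p$. Apply Burkholder's inequality and sum over $|j|>k$.

Now let
$$M=\lceil T^\beta\rceil,\qquad Q=M^{4/(q-2)},\qquad L=\lceil(MQ)^8\rceil,$$
where $\beta>0$ is so small that $L^8\le T^{\delta\nu_0}$. Let $\xi_t$ be obtained by clipping $\zeta_t^{[M]}$ at $\pm Q$ and centring it. Put $X_t=\zeta_t-\xi_t$.

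Conditioning and clipping are contractions, so $\|D_0\xi_j\|_q\le\theta_j$ and $\|D_0X_j\|_q\le2\theta_j$. Since $\|X_0\|_q\to0$, dominated convergence gives $\vartheta_T:=\sum_j\|D_0X_j\|_q\to0$. The variable $\zeta_0^{[M]}-\xi_0$ depends on $2M+1$ innovations and has $L^2$ norm at most $CQ^{1-q/2}=CM^{-2}$. With $\gamma=\beta\min\{a,1\}$, (S.4) thus yields
$$\Big\|\sum B_sX_s\Big\|_2\le CT^{-\gamma}|B|_2,\qquad\Big\|\sum B_sX_s\Big\|_q\le C\vartheta_T|B|_2, \tag{S.5}$$
$$\Big\|\sum B_s\xi_s\Big\|_q\le C|B|_2,\qquad\Big\|\sum B_s\xi_s\Big\|_p\le C_pMQ|B|_2\quad(p\ge2). \tag{S.6}$$

**Proposition S.1.** *For each $T$, an extension of the probability space carries i.i.d. standard normal variables $Z_s$ with the following property. There is $c>0$ such that for every $p\ge4$ and all $(u,h)$ with $Th\ge T^{\nu_0}$,*
$$\Big\|\sum_sb_s(u,h)(\xi_s-Z_s)\Big\|_p\le C_pT^{-c}.$$

**Proof.** Divide $\mathbb Z$ into consecutive blocks of length $L$. Let $S_i'$ be $L^{-1/2}$ times the sum of $\xi_s$ over block $i$, omitting its last $2M$ terms. The $S_i'$ are i.i.d. and bounded in $L^q$.

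Martingale projection gives $|\operatorname{Cov}(\zeta_0,\zeta_k)|\le\sum_j\theta_j\theta_{j+k}$. By (C2), it follows that $\operatorname{Var}(\sum_{s=1}^L\zeta_s)/L=1+O(L^{-c})$. From (S.5) and (S.6), we get $\operatorname{Var}(S_i')=1+O(T^{-c})$. Since $M^2Q^3/\sqrt L\le M^{-2}$, (F2) shows that $S_i'$ is within Kolmogorov distance $CT^{-c}$ of $N(0,1)$.

Apply the randomized quantile transform to each $S_i'$ to obtain i.i.d. standard normal variables $G_i$. Then $\|S_i'-G_i\|_1$ is the $L^1$ distance of the two distribution functions. It is at most $C\int\min\{T^{-c},x^{-2}\}dx\le CT^{-c/2}$. Interpolation with $L^q$ gives $\|S_i'-G_i\|_2\le CT^{-c}$ for a smaller $c$.

Using independent extra randomness, choose i.i.d. standard normal $Z_s$ whose sum over block $i$ is $\sqrt LG_i$. Let $U_i$ be $L^{-1/2}$ times the sum of $\xi_s-Z_s$ over block $i$. The $U_i$ are centred, with $\|U_i\|_2\le CT^{-c}$ and $\|U_i\|_p\le C_pMQ$. Those with even index are independent, and so are those with odd index.

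By (S.1), $\sum_s(b_s-b_{s-1})^2\le CN^{-\delta}\le CL^{-8}$. Hence $|b|_\infty^2\le\sum|b_s^2-b_{s-1}^2|\le CL^{-4}$. If $\bar b$ is the blockwise average of $b$, then also $|b-\bar b|_2\le CL^{-3}$. By (S.6), replacing $b$ with $\bar b$ costs at most $C_pMQL^{-3}$ in $L^p$. What remains is $\sum_i\beta_iU_i$ with $\sum\beta_i^2\le1$ and $\max|\beta_i|\le CL^{-3/2}$. Rosenthal's inequality bounds its $L^p$ norm by $C_p(T^{-c}+MQL^{-3/4})$. ∎

### Auxiliary results on the remainder

The next lemma shows that a function with small support satisfies an improved Poincaré inequality. Logarithmic gains of this kind go back to Talagrand (1994). The proof combines the entropy method with the slicing argument of Bakry et al. (1995).

**Lemma S.2.** *Let $S\subseteq\mathbb Z$ and $\mathcal F=\sigma(\eta_s:s\notin S)$. Let $H\ge0$ be a function of the innovations in $L^q$ with $\mathbb P(H>0\mid\mathcal F)\le p_1$ almost surely. If $p_1$ is below a constant depending only on $q$, then*
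$$\|H\|_q\le C_q\Big(\frac{\sum_{s\in S}\|D_sH\|_q^2}{\log(1/p_1)}\Big)^{1/2}+C_q\Big(\sum_{s\in S}\|D_sH\|_q^q\Big)^{1/q}.$$

**Proof.** We first argue conditionally on $\mathcal F$. Let $U$ take values in $[0,1]$ with $p=\mathbb P(U>0)\in(0,p_1]$, and put $g=(U+p^{1/q})^q$. Then $\mathbb Eg\le Cp$. The integrand in
$$\operatorname{Ent}(g)=\mathbb E[g\log(g/\mathbb Eg)-g+\mathbb Eg]$$
is nonnegative, so $\operatorname{Ent}(g)\ge\frac12\mathbb P(U=1)\log(1/p)$.

Subadditivity of entropy (Boucheron, Lugosi and Massart, 2013, Chapter 4) and Jensen's inequality give
$$\operatorname{Ent}(g)\le\tfrac12\sum_{s\in S}\mathbb E[D_sg\,D_s\log g].$$
This extends from finite to countable $S$ by martingale convergence, since $(x-y)(\log x-\log y)$ is jointly convex.

For $p^{1/q}\le y\le x\le2$, the product $(x^q-y^q)\log(x^q/y^q)$ is at most $C(x-y)^2$ if $y\ge x/2$. Otherwise it is at most $C(x-y)^q\log(1/p)$. Therefore
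$$\mathbb P(U=1)\le C\sum_{s\in S}\mathbb E\Big[\frac{(D_sU)^2}{\log(1/p_1)}+|D_sU|^q\Big]. \tag{S.7}$$
This is trivial if $p=0$. Taking expectations removes the conditioning.

Apply (S.7) to $U_k=\min\{(2^{-k}H-1)_+,1\}$, multiply by $2^{kq}$ and sum over $k\in\mathbb Z$. We have $H^q\le4^q\sum_k2^{kq}1\{U_k=1\}$ and $\sum_k2^k|D_sU_k|=|D_sH|$. Moreover, $D_sU_k=0$ unless $2^k<H\vee H^{(s)}$. Thus
$$\mathbb EH^q\le C\sum_{s\in S}\mathbb E\Big[\frac{(H\vee H^{(s)})^{q-2}(D_sH)^2}{\log(1/p_1)}+|D_sH|^q\Big].$$
By Hölder's inequality, the mean of the numerator is at most $C\|H\|_q^{q-2}\|D_sH\|_q^2$. Solving for $\|H\|_q$ proves the lemma. ∎

Fix an inner cell of scale $N\ge T^{\nu_0}$, with the vectors $B_s$ from Lemma S.1. Choose $i_*$ with $2^{i_*}\asymp N$ and $\max|B_s|^2\le2^{-i_*-1}$. For $0\le i\le i_*$, partition $\mathbb Z$ into $2^i$ intervals, according to which dyadic subinterval of $[0,1]$ of length $2^{-i}$ contains $\sum_{r\le s}|B_r|^2$. We call these intervals the *nodes of level $i$*. They form a binary tree.

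A node $I$ of level $i$ has mass $\sum_{s\in I}|B_s|^2\in[2^{-i-1},2^{-i+1}]$. It therefore contains at least $L_i=2^{i_*-i}$ points. Let $I^+$ be the union of $I$ and its neighbours of the same level, and let $\mathcal F_I=\sigma(\eta_s:s\in I^+)$. For a constant $\tau\in(0,\gamma/4]$, define
$$F_I=\Big|\sum_{s\in I}B_sX_s\Big|,\qquad\mu_I=T^\tau\mathbb E[F_I\mid\mathcal F_I],\qquad H_I=(F_I-\mu_I)_+ .$$
Let $H_i^*$ be the maximum of $H_I$ over level $i$. From now on, constants may depend on $\tau$.

**Proposition S.2.** *We have*
$$\|H_i^*\|_q\le CN^{-\nu}\big(L_i^{\nu-a}/\ell+L_i^{-a}\big). \tag{S.8}$$
*Moreover, there are an event $\Omega$ with $\mathbb P(\Omega^c)\le T^{-4}$ and a variable $R\ge0$ such that $F_I\le T^{-\gamma/3}+R$ on $\Omega$ for all nodes $I$. Uniformly over these cells,*
$$\|R\|_q\le\begin{cases}CN^{-a}/\ell,&a<\nu,\\ CN^{-\nu}\ell,&a=\nu,\\ o(1)\,N^{-\nu},&a>\nu.\end{cases} \tag{S.9}$$

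**Proof.** Markov's inequality gives $\mathbb P(H_I>0\mid\mathcal F_I)\le T^{-\tau}$. If $r\notin I^+$, resampling $\eta_r$ does not change $\mu_I$. Hence
$$\|D_rH_I\|_q\le2\sum_{s\in I}|B_s|\theta_{s-r},$$
and all lags in this sum exceed $L_i$ in absolute value. By Young's convolution inequality, these bounds, indexed by $r\notin I^+$, have $|\cdot|_2$ norm at most $CL_i^{-a}2^{-i/2}$ and $|\cdot|_q$ norm at most $CL_i^{-a}2^{-i/q}N^{-\nu}$. Lemma S.2 and $\|H_i^*\|_q\le2^{i/q}\max_I\|H_I\|_q$ now give (S.8). From (S.5) and $H_I\le F_I$, we also have
$$\|H_i^*\|_q\le\Big\|\max_{I\text{ of level }i}F_I\Big\|_q\le C\vartheta_TN^{-\nu}L_i^{\nu}. \tag{S.10}$$

Call a node *heavy* if $\mu_I>T^{-\gamma/2}$. By (S.5), the probabilities of being heavy sum to at most $CT^{2\tau-\gamma}\le CT^{-\gamma/2}$ over each level. Within a level, the $\mu_I$ whose positions agree modulo three are independent. So the probability that some level has more than $3k$ heavy nodes is at most $3(i_*+1)(CT^{-\gamma/2})^k$. Choose the constant $k$ so that this is at most $T^{-4}$, and let $\Omega$ be the complementary event.

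Starting from any node, split heavy nodes into their children until reaching a node that is not heavy or has level $i_*$. On $\Omega$, this produces at most $6k$ non-heavy nodes per level and at most $3k$ heavy nodes of level $i_*$. A non-heavy node of level $i$ satisfies $F_I\le T^{-\gamma/2}+H_i^*$. The triangle inequality gives the asserted bound with
$$R=6k\sum_{i=0}^{i_*}H_i^*+3k\max_{I\text{ of level }i_*}F_I .$$
By (S.10), the last term has $L^q$ norm $O(\vartheta_TN^{-\nu})$. For $a\le\nu$, summing (S.8) gives (S.9). For $a>\nu$, combine (S.8) and (S.10) with $\sum_{j\ge0}\min\{2^{j(\nu-a)},\vartheta_T2^{j\nu}\}\to0$. ∎

### Proof of Theorem 3.1

Put $\Phi_T^\circ=\max_{\mathcal G_T}\{|\sum b_s\zeta_s|-\lambda(h)\}$, and realize $\Phi^f_T$ as $\max_{\mathcal G_T}\{|\sum b_sZ_s|-\lambda(h)\}$. Steps 1–3 show that
$$\Phi_T^\circ-\Phi_T^f=o_p(1/\ell). \tag{S.11}$$
Proposition S.1 with $p$ large, together with (C5), gives
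$$\max_{\mathcal G_T}\Big|\sum b_s(\xi_s-Z_s)\Big|=O_p(T^{-c}). \tag{S.12}$$
We consider only cells that meet $\mathcal G_T$. Their scales satisfy $N\ge n$. On each cell, $|\sum b_sX_s|\le CF$, where $F=|\sum_sB_sX_s|$. Put $r_T=(T/n^{1+aq})^{1/q}$, which tends to zero by (C6)(ii).

*Step 1: Cells with a negligible remainder.* Only $O(\log T)$ cells are not inner. By (S.5), $\max F=o_p(1/\ell)$ over these cells.

With high probability, $\Omega$ occurs for all inner cells. There are at most $T/N$ inner cells of scale $N$. So the maximum of $R$ over them has $L^q$ norm at most $(T/N)^{1/q}$ times the bound (S.9). If $a<\nu$, summing over the scales gives $Cr_T/\ell$, which proves (S.11).

Now let $a\ge\nu$. Call an inner cell *small* if $N\le T^{2/q}\ell^6$. Over the other inner cells, the same calculation gives $\max F=O_p(\ell^{-2})$. Over the small cells, it gives
$$\max F=o_p(\ell). \tag{S.13}$$
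Here we used that $T^{1/q}n^{-1/2}=r_T$ if $a=\nu$, and that $T^{1/q}n^{-1/2}=O(\ell)$ by (C6)(i) if $a>\nu$. Small cells have $N=T^{2/q+o(1)}$, and there are at most $T^{2\nu+o(1)}$ of them. On them, $\lambda(h)=\lambda(h_{\min})+o(1)$.

*Step 2: Marked cells.* Fix $\rho\in(0,1)$. The constants $i_0$ and $\tau$ will be chosen below in terms of $\rho$. In a small cell, *mark* a node $I$ of level $i_0$ if $\mu_I>\ell^{-2}$. Mark the cell if it has a marked node.

In an unmarked small cell, $F\le2^{i_0}(\ell^{-2}+H^*_{i_0})$. By (S.8), $\|H_{i_0}^*\|_q\le CN^{-a}/\ell$, so the maximum of $H_{i_0}^*$ over all small cells is $O_p(r_T/\ell)$. Together with Step 1 and (S.12), this shows that
$$\max\Big|\sum b_s(\zeta_s-Z_s)\Big|=o_p(1/\ell)\quad\text{over the grid points outside marked cells.} \tag{S.14}$$

By Proposition S.2, $\mu_I\le T^\tau(T^{-\gamma/3}+\mathbb E[R+F_I1_{\Omega^c}\mid\mathcal F_I])$. By (S.5), $\mathbb E[F_I1_{\Omega^c}]\le CT^{-2}$. Markov's inequality and (S.9) give
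$$\mathbb P(I\text{ is marked})\le T^{q\tau+o(1)}N^{-q\nu}+T^{-1}\le T^{q\tau-2\nu+o(1)}. \tag{S.15}$$

Next, let $E\subseteq\mathbb Z$ have mass at most a constant $V>0$. Group $\sum_{s\in E}B_s\xi_s$ into time blocks of length $2M$. The even blocks are independent, and so are the odd ones. Each block is bounded by $CMQN^{-1/2}=O(T^{-c})$, and by (S.6) their second moments sum to at most $CV$. Thus (F1) gives
$$\mathbb P\Big(\Big|\sum_{s\in E}B_s\xi_s\Big|>\rho\ell\Big)\le4T^{-c_0\rho^2/V}, \tag{S.16}$$
where $c_0$ does not depend on $\rho$, $V$, $i_0$ or $\tau$.

Let $I^{++}$ be the union of $I$ and up to two neighbours on either side. Its mass is at most $10\cdot2^{-i_0}$. Choose $i_0$ so large that the bound (S.16) for $E=I^{++}$ is at most $4/T$. As $2\nu<1$, with high probability none of these sums exceeds $\rho\ell$.

Since $L_{i_0}\ge M$, the sum over the complement of $I^{++}$ is independent of $\mathcal F_I$, and hence of whether $I$ is marked. By (S.15) and (S.16), the expected number of marked nodes for which this sum exceeds $\rho\ell$ is at most $T^{q\tau-c_0\rho^2+o(1)}$. Choose $\tau\le\gamma/4$ with $q\tau<\min\{c_0\rho^2,\nu\}$. Then, with high probability, $|\sum_sB_s\xi_s|\le2\rho\ell$ in every marked cell. By (S.12) and (S.13), with high probability,
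$$\Big|\sum b_s\zeta_s\Big|\vee\Big|\sum b_sZ_s\Big|\le C_1\rho\ell\quad\text{at all grid points in marked cells,} \tag{S.17}$$
where $C_1$ does not depend on $\rho$.

*Step 3: Marked cells do not attain the maximum.* By passing to subsequences, we may treat two cases separately.

If at most $T^\nu$ small cells meet the grid, then by (S.15), with high probability none is marked. In this case (S.14) gives (S.11).

Otherwise, the small cells contain at least $T^{\nu/2}$ grid points of a common scale with disjoint windows. By Lemma S.1(iii) and greedy selection, $T^c$ of these points have pairwise correlations at most $1/2$. Sudakov's inequality bounds the expected maximum of the corresponding Gaussian variables below by a constant times $\ell$. The variance of this maximum is at most one. Hence, with high probability,
$$\Phi_T^f\ge c_1\ell-\lambda(h_{\min}),$$
where $c_1>0$ depends only on $q$ and $\delta$.

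Take $\rho\le c_1/(3C_1)$. By (S.17), the terms of both maxima that belong to marked cells are at most $c_1\ell/2-\lambda(h_{\min})$. So $\Phi_T^f$ is attained outside the marked cells. By (S.14), so is $\Phi_T^\circ$, and (S.11) follows.

*Step 4: The estimated spectrum.* The triangle inequality gives $|v_{\widehat f}/v_f-1|\le\Delta_T$ on the grid. By (S.11) and (C5), $\max|\sum b_s\zeta_s|=O_p(\ell)$. Hence $\widehat\Phi_T-\Phi_T^\circ=o_p(1/\ell)$. By (F3),
$$\sup_x\mathbb P(|\Phi_T^f-x|\le y)\le Cy\ell. \tag{S.18}$$
Together with (S.11), this proves the first assertion.

For the second, represent $\phi^g(u,h)$ as a single isonormal Gaussian process, independent of the data, evaluated at $\tilde w_{u,h}g^{1/2}/v_g(u,h)\in L^2(d\omega/2\pi)$. Given the data, $\phi^{\widehat f}-\phi^f$ has standard deviation at most $2\Delta_T$ at every grid point. Thus
$$\mathbb E\big[|\Phi_T^{\widehat f}-\Phi_T^f|\,\big|\,\text{data}\big]\le C\Delta_T\ell=o_p(1/\ell).$$
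By (S.18), the two conditional distribution functions are uniformly within $o_p(1)$ of each other. For any small $y>0$, $\widehat q_T(\alpha)$ therefore lies with high probability between the $(1-\alpha-y)$- and $(1-\alpha+y)$-quantiles of $\Phi_T^f$. The law of $\Phi_T^f$ is continuous, so the first assertion implies the second. ∎

### Proof of Theorem 3.2

We take $\varepsilon_t=\zeta_t$. In this proof, $n=\lceil Th_{\min}\rceil$. Along a subsequence $T_k$, with corresponding values $n_k=o(T_k)$, we use the grid $\{(t/T,h_{\min}):n<t\le T-n\}$. Its weights are translates of one odd sequence $(w_j)_{|j|\le n}$. This sequence has maximum $\asymp n^{-1/2}$ and total variation $O(n^{-1/2})$, and $\sum_jjw_j\ge cn^{3/2}$. We must show that $\max_t|\sum_jw_j\zeta_{t+j}|$ is likely to exceed
$$z_\alpha=\widehat q_T(\alpha)+\lambda(h_{\min})=O(\ell).$$

*Case 1: (C6)(i) fails.* Choose $T_k$ such that $x_k=k\sqrt{n_k\log T_k}$ and $p_k=k/T_k$ satisfy $\sum_kp_kx_k^q\le1/2$. Let $\zeta_t$ be i.i.d. and symmetric, with mass $p_k$ on $\pm x_k$. Put the remaining mass on two points chosen to give variance one.

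For $T=T_k$, split the sample into $\lfloor\sqrt k\rfloor$ segments of nearly equal length. This length is much larger than $n_k$. With probability tending to one, the middle third of a given segment contains a value $\pm x_k$. Some window inside the segment gives this value a weight of size at least $cn_k^{-1/2}$. For at least one of the two equally likely signs of the value, the window's statistic is at least $ck\ell>z_\alpha$ in modulus. The segments are independent, so $z_\alpha$ is exceeded with probability tending to one.

*Case 2: (C6)(i) holds and (C6)(ii) fails.* Choose $T_k$, all large, with $n_k^{1+aq}\le CT_k$ and $n_{k+1}\ge n_k^3$. Note that $n_k\ge T_k^{1/q}$. Like Li and Wu (2026), we add rarely activated responses to moving averages. Here they are placed where the Gaussian scan is largest.

Suppress the index $k$. Let $\eta_t$ be standard normal, and put
$$W_t=\sum_jw_j\eta_{t+j},\qquad W_t^*=\max_{|r-t|\le n}W_r .$$
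Let $t^*$ maximize $W_t$ over the grid. Fix a large $\Gamma_1$ and a small $\rho>0$, and define $z$ by $\mathbb P(W_0^*>z)=\Gamma_1n/T$. We need three observations.

(a) $W_0^*$ is a 1-Lipschitz function of the $\eta_t$. Let $y\ge c\ell$ be the upper $(\Gamma_1n/T)$-quantile of $N(0,1)$. For $x>0$, Gaussian isoperimetry gives
$$\mathbb P(W_0^*>z+x)\le\mathbb P(N(0,1)>y+x)\le(\Gamma_1n/T)e^{-xy}.$$
A union bound yields $z_\alpha\le z+\Gamma_2/\ell$ for a constant $\Gamma_2>0$.

(b) The variables $W^*_{5nj}$, $j\in\mathbb Z$, are independent, so $\mathbb P(W_{t^*}\le z)\le e^{-\Gamma_1/6}$. By (F3), $W_{t^*}>z+2\rho/\ell$ with probability at least $1-e^{-\Gamma_1/6}-C\rho$, where $C$ is absolute.

(c) With high probability, no $t'$ with $6n\le|t'-t|\le10n$ has $W_{t'}>z$ when $t$ is a grid point with $W_t>z$. Indeed, rounding $t$ and $t'$ to multiples of $n$ would give two independent variables $W^*$ above $z$. This has total probability at most $C(T/n)(\Gamma_1n/T)^2\to0$.

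For a constant $\Gamma_3$, define
$$U_r=\min\{\Gamma_3(W_r^*-z-\rho/\ell)_+,1\},\qquad P_t=n^{-5/2}\sum_{|j|\le8n}j\,U_{t-j}.$$
Suppose that the events in (b) and (c) occur. Then $U_r=0$ for $7n<|r-t^*|\le9n$, and $U_r\ge\Gamma_3\rho/\ell$ for $|r-t^*|\le n$. So for $|t-t^*|\le n$,
$$P_t=n^{-5/2}\sum_{|r-t^*|\le7n}(t-r)U_r .$$
This is affine in $t$ with slope at least $2n^{-3/2}\Gamma_3\rho/\ell$. If $\Gamma_3$ is large enough, it follows that
$$\sum_jw_jP_{t^*+j}\ge c\Gamma_3\rho/\ell\ge2\Gamma_2/\ell. \tag{S.19}$$

We next bound the dependence of $P_t$. We have $|D_sW_r^*|\le Cn^{-1/2}|\eta_s-\eta_s'|$. The event $|\eta_s-\eta_s'|>\log T$ has probability smaller than any power of $T^{-1}$. Outside it, $D_sU_r\ne0$ forces both the original and the resampled $W_r^*$ to exceed $z$. The original is independent of $\eta_s'$, and the resampled one is independent of $\eta_s$. Hence
$$\|D_sU_r\|_q\le Cn^{-1/2}(n/T)^{1/q}\le Cn^{-1/2-a}.$$
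Consequently $\|D_sP_t\|_q\le Cn^{-1-a}$, and $D_sP_t=0$ for $|s-t|>10n$.

Now restore the index and put $\zeta_t=\eta_t+\sum_kP_t^{(k)}$. Each $P_t^{(k)}$ is bounded by $Cn_k^{-1/2}$. Since its coefficients sum to zero, it is centred and its partial sums are bounded by $Cn_k^{1/2}$. Thus (C1) holds, and for $t\ge1$,
$$\Theta_t\le C\sum_{k:10n_k\ge t}n_k^{-a}\le Ct^{-a}.$$
Finitely many levels $k$ do not affect the long-run variance, and by (S.4) the effect of the others is arbitrarily small. So the long-run variance equals one and (C2) holds.

At $T=T_k$, the levels $j\ne k$ contribute at most
$$C\sum_{j<k}(n_j/n_k)^{1/2}+C\sum_{j>k}(n_k/n_j)^{1/2}=O(n_k^{-1/3})=o(1/\ell)$$
to any window. By (a), (b) and (S.19), the statistic at $t^*$ exceeds $z_\alpha$ with probability at least $1-e^{-\Gamma_1/6}-C\rho-o(1)$. Choose $\Gamma_1$ and $\rho$ with $e^{-\Gamma_1/6}+C\rho\le p_0$. ∎

### Proof of Proposition 3.1

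We follow KV's deduction. Put $\psi=\sum_tw_t(u,h)m(t/T)$. Since the weights sum to zero, $\psi=0$ under $H_0(u,h)$. Under $H_0$ we thus have $\widehat\Psi_T=\widehat\Phi_T$, which gives (i).

On the event $\{\widehat\Phi_T\le\widehat q_T(\alpha)\}$, every rejected window has $\psi\ne0$, with the same sign as $\widehat\psi_T(u,h)$. For windows in $[0,1]$, we have $S_1=0$ and hence $w_t(t/T-u)\ge0$. The mean value theorem gives (ii).

For such windows, also $\sum_tw_t(t/T-u)\ge c\sqrt{Th^3}$. In the situation of (iii), Lemma S.1(i) therefore gives $|\psi|/v_f\ge c\,c_T\ell$. The standardized noise, $\lambda(h)$ and $\widehat q_T(\alpha)$ are all $O_p(\ell)$, and $v_{\widehat f}/v_f\to1$ in probability. This proves (iii). ∎

## S.2 Proofs of the results from Section 4

### Proof of Proposition 4.1

By decreasing $\delta$ and $\upsilon$, we may assume that $-3+\delta<-2d<1-\delta$ and $\upsilon<\delta/2$. The windows in $V_i$ are disjoint translates of one another. Let $v_i\asymp n_i^d$ be their common value of $v_f$.

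*Step 1: Concentration of $V_i$.* The trend contributes $O(T^{1/4}n_i^{3/2-d}/T)=O(T^{-1/12})$ to each ratio $\widehat\psi_T/v_i$. By (S.5) and Proposition S.1, this ratio differs from $\sum b_sZ_s$ by $O(T^{-c})$ in $L^2$. The average of the $k_i$ squared Gaussian terms has mean one. By Lemma S.1(iii), its variance is
$$2k_i^{-2}\sum_{j,j'}\langle b^j,b^{j'}\rangle^2=O(T^{-c}).$$
The triangle inequality for root mean squares gives $V_i=v_i^2\{1+O_p(T^{-c})\}$.

*Step 2: Expansion of $v_i$.* Since $|\mathcal K(x)|\le C\min\{|x|,1/|x|\}$, the function $J$ is finite, positive and smooth on $(-1/2,3/2)$. Riemann approximation gives
$$n_i^{-1/2}|\tilde w(x/n_i)|=|\mathcal K(x)|+O\big((1+|x|)/n_i\big).$$
Use this and (C7) on the band $1/R\le|x|\le R$, and use (S.1) outside it. With $R=n_i^{1/10}$, we obtain
$$\frac{v_i^2}{\sigma^2n_i^{2d}}=J(d)+O\big(R^{-\delta}+R^5/n_i+(R/n_i)^\upsilon\big)=J(d)+O(T^{-c}).$$
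Together with Step 1, this shows that $\kappa:=|\widehat d-d|+|\widehat\sigma-\sigma|=O_p(T^{-c})$.

*Step 3: The bound on $\Delta_T$.* On the event $\kappa\le\delta/4$, conditions (C3) and (C7) give
$$\big|\{\widehat f(\omega)/f(\omega)\}^{1/2}-1\big|\le C\omega^\upsilon+C\kappa(1+|\log\omega|)\omega^{-\kappa},\qquad0<\omega\le\pi .$$
Square this bound and integrate it against (S.1). The result is
$$\Delta_T\le C\big(n^{-\upsilon}+\kappa T^{\kappa}\log T\big).$$
Since $n\ge T^{1/q}$ by (C6)(i), we conclude that $\Delta_T=O_p(T^{-c})$ for some $c>0$. ∎
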